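# The Exact Gain of Nonlinear Projection in Gradient Estimation for Blackbox Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary blackbox attacks estimate a gradient by averaging random probes weighted by their labels. The probes come from a *linear* or a *nonlinear* projection of latent noise. We determine how much the second kind can gain over the first. As the query budget grows, the largest possible ratio between their best expected cosine similarities tends to exactly $1+\pi/8\approx1.393$. For Gaussian gradient priors it tends to exactly $5/4$. The upper bound holds in every dimension and needs no smoothness or moment assumption on the nonlinear projection. If the linear projection receives $r$ times more queries, the constants become $1+\pi/(8r)$ and $1+1/(4r)$, so no constant factor in queries closes the gap. We also give two efficient constructions. A convex program finds a linear projection within $1+\pi/8+o(1)$ of every nonlinear one. For Gaussian priors without a dominant direction, an explicit nonlinear projection is asymptotically optimal.

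## 1 Introduction

Gradient estimation accounts for most of the queries in a boundary blackbox attack. The attacker draws probes around a point on the decision boundary, observes their labels, and averages the signed probes. HSJA (Chen et al., 2020) uses isotropic probes, and QEBA (Li et al., 2020) takes them from a subspace. NonLinear-BA (Li et al., 2021) generates them with an AE, VAE or GAN trained on gradients of reference models.

Li et al. (2021) observe that neither kind of projection always wins. They prove that some nonlinear projections have a better cosine similarity lower bound than their own linearizations, and they leave open the efficient search for good projections with guarantees. A comparison of lower bounds does not tell us what a generative model can achieve against the *best* linear map. We therefore ask: *How much can a nonlinear projection gain over all linear ones? Can a nearly optimal projection be found efficiently?*

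A natural guess for the first answer is $\sqrt{\pi/2}\approx1.253$. This is the loss of Gaussian probes against probes that all have the same absolute inner product with the gradient. The guess is too small. When a Gaussian probe covers both strong and weak components of the gradient, the strong ones largely decide its label. A nonlinear projection can probe the two separately. We show that these two effects together yield $1+\pi/8$, and that no projection yields more.

**Contributions:** (1) We prove a cosine similarity upper bound for arbitrary projections and arbitrary labels. (2) We find the exact asymptotic gain of nonlinear projection, for general and for Gaussian priors, and its trade-off with the number of queries. (3) We give a convex program whose solution competes with all projections. (4) We construct an asymptotically optimal projection for Gaussian priors without a dominant direction. The results are theoretical and concern a single gradient estimate.

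**Related Work:** The closest analyses are those of Li et al. (2021) and Zhang et al. (2021). Both describe a projection through its Jacobian and a smoothness constant. Of the two nonlinear constructions of Li et al. (2021), one makes the queries of the linear projection with a shorter step, and the other is defined using the unknown gradient. Our constructions use only a prior. Learned latent spaces remain in use in recent attacks (Khine et al., 2026). We know of no earlier bound on the gain of arbitrary projections over the best linear one.

In zeroth-order optimization, Maheswaranathan et al. (2019) and Hübotter et al. (2026) shape the probe covariance. Gao and Sener (2022) and Ma and Huang (2025) choose non-Gaussian probes to reduce mean squared error. Choosing a random subspace for each probe appears in Choromanski et al. (2019) and Liu et al. (2020), and isotropic sampling within groups of Hessian eigenvalues appears in arXiv:2612.07429. Shevchenko et al. (2023) obtain a water-filling rule for one-bit autoencoders of Gaussian data. Our nonlinear construction combines these ideas, and what is new is its optimality among all projections. The Gaussian calculation behind Theorem 2 is standard in one-bit estimation (Plan et al., 2017).

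## 2 Problem Definition

Let $S:\mathbb R^m\to\mathbb R$ be the difference function of the target model. Let $x_0$ be a boundary-image, so $S(x_0)=0$, and let $g=\nabla S(x_0)\ne0$. We write $\|\cdot\|$ for the Euclidean and operator norms. We set $\operatorname{sgn}0=1$ and $\cos\langle0,g\rangle=0$.

**Definition 1 (Projection-Based Gradient Estimator).** A *projection* is a Borel map $f:\mathbb R^n\to\mathbb R^m$, with $n$ arbitrary. A *label rule* is a Borel map $\phi:\mathbb R^n\to\{\pm1\}$. For independent $v_1,\dots,v_B\sim\mathcal N(0,I_n)$, put
$$z=\sum_{b=1}^B\phi(v_b)f(v_b),\qquad Q_B(f,\phi,g)=\mathbb E\cos\langle z,g\rangle .$$

With $\phi(v)=\operatorname{sgn}S(x_0+\delta f(v))$, the vector $z/B$ is the estimator in Algorithm 1 of Li et al. (2021). The probe $f(v)$ can have any distribution on $\mathbb R^m$.

We write $Q_B(f,g)$ when the labels are *flat*, meaning $\phi(v)=\operatorname{sgn}\langle g,f(v)\rangle$. A linear projection is identified with its matrix $W$. For any $S$ differentiable at $x_0$, dominated convergence shows that $Q_B(W,g)$ is the limit of the actual performance of $W$ as $\delta\to0$.

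**Definition 2 (Best Projection for a Prior).** For a distribution $\nu$ on $\mathbb R^m\setminus\{0\}$,
$$\mathrm{Opt}_B(\nu)=\sup_f\mathbb E_{g\sim\nu}Q_B(f,g),\qquad \mathrm{Lin}_B(\nu)=\sup_W\mathbb E_{g\sim\nu}Q_B(W,g).$$
A *Gaussian prior* is $\mathcal N(0,\Gamma)$ with $\Gamma\neq0$. The eigenvalues of $\Gamma$ are $\gamma_1\ge\gamma_2\ge\cdots$, padded with zeros.

## 3 Two Projections with Guarantees

**Linear Projection from a Convex Program.** Define
$$\mathcal C_t=\{C:0\preceq C\preceq I,\ \operatorname{tr}C\le t\},\qquad U_C(g)=\frac{\sqrt{g^\top(2C-C^2)g}}{\|g\|}.$$
Since $U_C(g)^2=1-\|(I-C)g\|^2/\|g\|^2$, both $U_C(g)^2$ and $U_C(g)$ are concave in $C$. We solve
$$C_*\in\operatorname*{argmax}_{C\in\mathcal C_{B/2}}\ \mathbb E_{g\sim\nu}U_C(g)\tag{1}$$
and use $W=C_*^{1/2}$. When $\nu$ is a finite dataset of gradients, (1) is a semidefinite program of polynomial size.

**Band Projection.** For a Gaussian prior, let
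$$\Phi(t)=\max\Big\{\sum_i\frac{\gamma_i\alpha_i}{1+\alpha_i}:\ \alpha_i\ge0,\ \sum_i\alpha_i\le t\Big\},\qquad\Phi_*=\Phi(2B/\pi).$$
The maximizer for $\Phi_*$ is $\alpha_i=(\sqrt{\gamma_i/\eta}-1)_+$, with $\eta$ chosen so that $\sum_i\alpha_i=2B/\pi$. Put $\epsilon=\sqrt{\gamma_1/\Phi_*}$. For $j\ge0$, band $j$ consists of the indices $i$ with $\alpha_i>0$ and
$$(1+\epsilon)^{-j-1}<\gamma_i/\gamma_1\le(1+\epsilon)^{-j}.$$
For a nonempty band, let $d_j$ be its size, $a_j$ the mean of its $\alpha_i$, and $t_j$ the sum of its $\gamma_i$. Let $P_j$ be the orthogonal projector onto its eigenvectors.

The band projection uses one latent coordinate to select band $j$ with probability $q_j$. It then outputs $w_jP_ju$, where $u\sim\mathcal N(0,I_m)$ is the rest of the latent vector and
$$q_j=\frac{\pi a_jd_j}{2B},\qquad w_j=\frac{\sqrt{2t_j/\pi}}{(1+a_j)d_j}.\tag{2}$$

## 4 Analysis of Linear and Nonlinear Projections

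### 4.1 A Bound for All Projections

The constants in $O(\cdot)$ below are absolute.

**Theorem 1 (General Upper Bound).** *Let $f$ be any projection and let $B\ge1$.*

*(a) There is $C\in\mathcal C_{B/2}$ such that, for every label rule $\phi$ and every $g\ne0$,*
$$Q_B(f,\phi,g)\le\big(1+O(B^{-1/5})\big)\,U_C(g).$$

*(b) For every Gaussian prior there is $C\in\mathcal C_{B/\pi}$ such that, for all label rules $\phi_g$ depending measurably on $g$,*
$$\mathbb E_gQ_B(f,\phi_g,g)\le\big(1+O(B^{-1/5})\big)\,\mathbb E_gU_C(g).$$

*Proof sketch.* The obstacle is that signed probes may cancel and leave a short vector well aligned with $g$. We view the probes as a random subset of a larger pool, whose singular values do not depend on the labels. Apart from $o(B)$ leading directions, the energy of the pool survives in $z$ as noise with high probability. This gives an ellipsoidal bound on the cosine similarity. Appendices A and B contain the full proof.

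*Remark.* The labels are arbitrary, so the bound includes any benefit that $f$ might draw from the curvature of the boundary.

### 4.2 Comparison of Different Projections

**Linear Projection.**

**Theorem 2 (Linear Projection Bound).** *Let $0<\lambda\le1$, let $C\in\mathcal C_{\lambda B/2}$, and let $r\ge1$ be an integer. For every $g\neq0$,*
$$U_C(g)\le\sqrt{1+1/B}\,\Big(1+\frac{\lambda\pi}{8r}\Big)\,Q_{rB}(C^{1/2},g).$$

The proof is in Appendix C. Together with Theorem 1(a), it gives the following.

**Corollary 1 (Linearization).** *For every $f$ and $B$ there is one matrix $W$ such that, for all $\phi$ and $g$,*
$$Q_B(f,\phi,g)\le\big(1+\tfrac\pi8+O(B^{-1/5})\big)\,Q_B(W,g).$$
*For every prior, the solution of (1) satisfies*
$$\mathrm{Opt}_B(\nu)\le\big(1+\tfrac\pi8+O(B^{-1/5})\big)\,\mathbb E_\nu Q_B(C_*^{1/2},g).$$

The error term is too large to be useful at budgets such as $B=100$. The next bound, also proved in Appendix C, is below $1.61$ for all $B\ge100$.

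**Proposition 1 (Bound for Every Budget).** *Suppose an estimator $z$ lies in a random subspace of dimension at most $B$ whose distribution does not depend on the target model. Then there is $W$ such that, for every target model,*
$$\mathbb E\cos\langle z,g\rangle\le\sqrt{1+\pi/2+1/B}\;Q_B(W,g).$$

This also covers dependent probes, including the orthonormal sampling in Definition 2 of Li et al. (2021).

**Nonlinear Projection.**

**Theorem 3 (Exact Gain of Nonlinear Projection).** *For every integer $r\ge1$,*
$$\lim_{B\to\infty}\ \sup_{m,\,\nu}\ \frac{\mathrm{Opt}_B(\nu)}{\mathrm{Lin}_{rB}(\nu)}=1+\frac{\pi}{8r},\qquad
\lim_{B\to\infty}\ \sup_{m,\,\nu\ \mathrm{Gaussian}}\ \frac{\mathrm{Opt}_B(\nu)}{\mathrm{Lin}_{rB}(\nu)}=1+\frac1{4r}.$$

*Proof sketch.* Theorems 1 and 2 give the upper bounds. For the lower bounds, the gradient has a few strong coordinates and many weak ones. The nonlinear projection probes one group at a time. We then bound every linear projection, including those that correlate the two groups. Appendix D contains the full proof.

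**Theorem 4 (Optimality of the Band Projection).** *Consider budgets and Gaussian priors $\nu$ with $\gamma_1/(\gamma_1+\dots+\gamma_B)\to0$. Then*
$$\mathrm{Opt}_B(\nu)=(1+o(1))\sqrt{\Phi_*/\operatorname{tr}\Gamma},$$
*and the band projection attains this value up to a factor $1-o(1)$.*

The proof is in Appendix E.

*Remark.* The linear projections may use a larger latent dimension than $f$. Theorem 3 is unchanged if their latent vectors are uniform on a sphere (Appendix D). It does depend on independent sampling, which HSJA, QEBA and NonLinear-BA use in practice. If the linear estimator may instead sample an orthonormal basis, the gain for a given prior is at most $\sqrt{\pi/2}$ (Appendix C).

We now return to the two questions.

**How much can a nonlinear projection gain over all linear ones?**
At equal large budgets, it can raise the cosine similarity by about $39.3\%$ and no more, whatever its architecture. Measured in queries, its advantage is unbounded. By Theorem 3, linear projections come within a factor $1+\varepsilon$ on all priors, as $B\to\infty$, exactly when the budget multiplier satisfies $r\ge\pi/(8\varepsilon)$.

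**Can a nearly optimal projection be found efficiently?**
For any dataset of gradients, program (1) is within $1+\pi/8+o(1)$ of the optimum, and no method that returns a linear projection has a better asymptotic guarantee. For the Gaussian priors of Theorem 4, one eigendecomposition gives a projection within $1+o(1)$ of the optimum.

## 5 Conclusion

We determined the largest asymptotic gain of nonlinear over linear projection: $1+\pi/8$ in general and $5/4$ for Gaussian priors. We also gave efficient constructions with guarantees against all projections. We have not determined the exact constant at a fixed budget, or whether an efficient algorithm can beat the factor $1+\pi/8$ on general priors.

## Appendix A: Preliminary Lemmas

We use three published facts.

* **Gaussian Poincaré inequality** (Boucheron et al., 2013). An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$.
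* **Anderson's inequality** (1955). For a centered Gaussian vector $X$ and a fixed vector $u$, $\Pr(\|X+u\|\le t)\le\Pr(\|X\|\le t)$.
* **Bernoulli–Laplace spectral gap** (Diaconis and Shahshahani, 1987). Let $\xi\in\{0,1\}^N$ indicate a uniform $B$-subset, and let $\xi^{ij}$ be $\xi$ with entries $i,j$ exchanged. Every function $F$ satisfies
$$\operatorname{Var}F(\xi)\le\frac1{2N}\sum_{i<j}\mathbb E\big(F(\xi)-F(\xi^{ij})\big)^2.$$

**Lemma 1.** *Let $D=\sum_ia_iw_i^2$, where the $w_i$ are independent standard Gaussians, $0\le a_i\le\gamma$, and $d=\sum_ia_i>0$. Then $\Pr(D\le\varepsilon^2d)\le\sqrt e\,\varepsilon$ for all $\varepsilon>0$. If $d>2\gamma$, then $\mathbb E[1/D]\le1/(d-2\gamma)$.*

*Proof.* We have $\mathbb Ee^{-tD}=\prod_i(1+2ta_i)^{-1/2}\le(1+2td)^{-1/2}$. Markov's inequality with $t=1/(2\varepsilon^2d)$ gives the first claim. Concavity of the logarithm gives $\mathbb Ee^{-tD}\le(1+2t\gamma)^{-d/(2\gamma)}$. Integrating over $t>0$ gives the second. ∎

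**Lemma 2.** *Let $Z$ have singular values $s_1\ge s_2\ge\cdots$, padded with zeros. Let $H$ be a subspace of its target space and let $k\ge\dim H$. There is a matrix $\hat Z$ with $\|\hat Zu\|\le\operatorname{dist}(Zu,H)$ for all $u$, and*
$$\|\hat Z\|\le s_{k+1},\qquad\|\hat Z\|_F^2\ge(k-\dim H)s_{k+1}^2+\sum_{j>k}s_j^2 .$$

*Proof.* If $s_{k+1}=0$, take $\hat Z=0$. Otherwise let $J$ multiply the $j$-th left singular vector by $s_{k+1}/s_j$ for $j\le k$, and fix the orthogonal complement of these vectors. Then $\|J\|\le1$, $\|JZ\|=s_{k+1}$, and $\|JZ\|_F^2=ks_{k+1}^2+\sum_{j>k}s_j^2$.

Let $\hat Z$ be $JZ$ followed by the orthogonal projector onto $(JH)^\perp$. For $h\in H$ we have $\|\hat Zu\|\le\|J(Zu-h)\|\le\|Zu-h\|$. The projector removes at most $s_{k+1}^2\dim H$ from the squared Frobenius norm. ∎

The next lemma limits cancellation. It is in the spirit of stable-rank small-ball bounds (Rudelson and Vershynin, 2015), and uses the usual convexity argument for variance bounds.

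**Lemma 3.** *Let $K\ge4$ be an integer, and put $p=1/K$, $k=2K^4$ and $N=KB$. Let $\xi$ indicate a uniform $B$-subset of $[N]$. For all $Z\in\mathbb R^{m\times N}$ and $h\in\mathbb R^m$,*
$$\Pr\Big(\operatorname{dist}(Z\xi,\mathbb Rh)^2<(1-2p)\,p\sum_{j>k}s_j(Z)^2\Big)\le p^2 .$$

*Proof.* Put $s=s_{k+1}$, $\tau=\sum_{j>k}s_j^2$ and $V^2=(1-2p)p\tau$. We may assume $s>0$. Take $\hat Z$ from Lemma 2 with $H=\mathbb Rh$, and let $F(\xi)=\|\hat Z\xi\|$.

The function $F$ is convex and has a subgradient $u$ at $\xi$ with $\|u\|\le s$. Hence
$$\sum_{i<j}\big(F(\xi)-F(\xi^{ij})\big)_+^2\le\sum_{i<j}(u_i-u_j)^2\le Ns^2 .$$
The pair $(\xi,\xi^{ij})$ is exchangeable, so the spectral gap gives $\operatorname{Var}F\le s^2$.

Next, $\mathbb E\xi\xi^\top=(p-p')I+p'\mathbf 1\mathbf 1^\top$, where $p'=p(B-1)/(N-1)\le p^2$. Thus $\mathbb EF^2\ge p(1-p)\|\hat Z\|_F^2$, and
$$(\mathbb EF)^2\ge p(1-p)\tau+(2K^3-2K^2-2)s^2\ge(1+p)V^2+(1+K)K^2s^2\ge(V+Ks)^2 .$$
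The middle inequality uses $K\ge4$. Chebyshev's inequality now gives $\Pr(F<V)\le K^{-2}$. ∎

## Appendix B: Proof of the General Upper Bound

Let $\Pi$ be the orthogonal projector onto the span of the $B$ probes, and put $M=\mathbb E\Pi\in\mathcal C_B$. Since $z$ lies in that span,
$$\|g\|\cos\langle z,g\rangle\le\|\Pi g\|,\qquad\mathbb E\|\Pi g\|^2=g^\top Mg.\tag{3}$$
So $Q_B(f,\phi,g)\le2U_{M/4}(g)$, which proves Theorem 1 for $B<4^5$.

For larger $B$, set $K=\lfloor B^{1/5}\rfloor$ and take $p,k,N$ from Lemma 3. Note that $k\le2pB$. In part (a), put $\lambda=1$ and $P_0=0$. In part (b), put $\lambda=2/\pi$ and let $P_0$ project onto the leading $\min(k,m)$ eigenvectors of $\Gamma$.

**Step 1: matrices that do not depend on the labels.** Draw $N$ independent latent vectors. Let $Y$ have columns $y_i=f(v_i)$, and let $Z$ have columns $\phi(v_i)y_i$. Select $B$ columns with an independent uniform $\xi$. Then $z=Z\xi$ has the distribution in Definition 1. Moreover, $ZZ^\top=YY^\top$.

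Choose the leading $\min(k,m)$ eigenvectors of $YY^\top$ by a fixed measurable rule. Let $P$ project onto the sum of their span and the range of $P_0$. Define
$$\tau=\|(I-P)Y\|_F^2,\qquad V^2=(1-2p)p\tau,$$
$$A=\frac{pB}{V^2}(I-P)YY^\top(I-P),\qquad G=P+\lambda A(I+\lambda A)^{-1},$$
with $A=0$ if $\tau=0$. None of these depends on $\phi$ or $g$. They satisfy
$$AP=0,\qquad\operatorname{tr}P\le4pB,\qquad\operatorname{tr}A\le\frac B{1-2p},\qquad\tau\le\sum_{j>k}s_j(Z)^2 .\tag{4}$$

**Step 2: splitting the gradient.** Write $g=h+e$, where $h=Gg$ and $e=(I+\lambda A)^{-1}(I-P)g$. Diagonalizing $A$ and $P$ together shows that
$$\|h\|^2+\lambda e^\top Ae=g^\top Gg.\tag{5}$$
Put
$$L_1=\frac1V\sum_i\xi_i|\langle e,y_i\rangle|,\qquad L_2=\frac{\sqrt B}V\Big(\sum_i\xi_i\langle e,y_i\rangle^2\Big)^{1/2},\qquad\Delta=(L_1-\sqrt\lambda L_2)_+ .$$
If $\tau=0$, every $\langle e,y_i\rangle$ vanishes and we set $L_1=L_2=0$. In all cases,
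$$L_1\le L_2,\qquad\mathbb E_\xi L_2^2=e^\top Ae,\qquad L_2^2\le K\,e^\top Ae .\tag{6}$$

Let $\mathcal E$ be the event $\operatorname{dist}(z,\mathbb Rh)\ge V$. The vector $h$ is fixed given the pool, so Lemma 3 and (4) give $\Pr(\mathcal E^c)\le p^2$. On $\mathcal E$,
$$\langle g,z\rangle\le\|h\|\sqrt{\|z\|^2-V^2}+L_1V\le\|z\|\sqrt{\|h\|^2+L_1^2}\le\|z\|\Big(\sqrt{\|h\|^2+\lambda L_2^2}+\Delta\Big).$$
On $\mathcal E^c$ we use (3) and Cauchy–Schwarz. With $\bar G=\mathbb EG$, Jensen's inequality, (5) and (6) give
$$Q_B(f,\phi,g)\le\Theta(g)+\frac{\mathbb E\Delta}{\|g\|},\qquad\Theta(g):=\frac{\sqrt{g^\top\bar Gg}+p\sqrt{g^\top Mg}}{\|g\|}.\tag{7}$$
In part (a), $\Delta=0$.

**Step 3: the error term for Gaussian priors.** Put $\gamma=\gamma_{k+1}$. If $\gamma=0$, then $e=0$ almost surely and $\Delta=0$. Otherwise write $g=\Gamma^{1/2}w$ in the eigenbasis of $\Gamma$, with $w$ standard Gaussian. Fix the pool and $\xi$. Then $L_1$ and $L_2$ are seminorms in $w$, and
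$$e^\top Ae\le\frac{\|(I-P)g\|^2}{4\lambda}\le\gamma\|w\|^2 .$$
By (6), both are $\ell$-Lipschitz with $\ell=\sqrt{K\gamma}$, so both have variance at most $\ell^2$.

Each $\langle e,y_i\rangle$ is a centered Gaussian, whose mean absolute value is $\sqrt\lambda$ times its standard deviation. By Cauchy–Schwarz,
$$\mathbb E_gL_1\le\sqrt{\lambda\,\mathbb E_gL_2^2}\le\sqrt\lambda\,\mathbb E_gL_2+\ell .$$
Hence $\Delta\le|L_1-\mathbb E_gL_1|+|L_2-\mathbb E_gL_2|+\ell$, and $\mathbb E_g\Delta^2\le9\ell^2$.

Let $X=\gamma\sum_{i\le k}w_i^2$ and $D=X+\sum_{i>k}\gamma_iw_i^2$. Then $D\le\|g\|^2$ and $d:=\mathbb ED\ge k\gamma$. Lemma 1 gives $\mathbb E\|g\|^{-2}\le2/d$.

With probability at least $1-8/k-1/4\ge1/2$, both $X\ge k\gamma/2$ and $D\le4d$ hold. On that event, $\|P_0g\|^2/\|g\|^2\ge X/D\ge k\gamma/(8d)$. Since $\bar G\succeq P_0$, we get $\mathbb E_g\Theta(g)\ge\sqrt{k\gamma/(32d)}$. Therefore
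$$\mathbb E\frac\Delta{\|g\|}\le3\sqrt{2K\gamma/d}\le24\sqrt{K/k}\;\mathbb E_g\Theta(g).$$
Since $\sqrt{K/k}\le p$, (7) becomes
$$\mathbb E_gQ_B(f,\phi_g,g)\le(1+24p)\,\mathbb E_g\Theta(g).\tag{8}$$

**Step 4: the matrix $C$.** Write $\psi(C)=2C-C^2$, and define
$$C_Y=P+I-(I+\lambda A)^{-1/2},\qquad C_0=\frac{\mathbb EC_Y+p\,\mathbb E\Pi}{1+p}.$$
We have $0\preceq C_Y\preceq I$, $\psi(C_Y)=G$ and $\psi(\Pi)=\Pi$. The map $C\mapsto g^\top\psi(C)g$ is concave, so $\psi(C_0)\succeq(\bar G+pM)/(1+p)$. Cauchy–Schwarz then gives $\Theta(g)\le(1+p)U_{C_0}(g)$.

Since $1-(1+x)^{-1/2}\le x/2$ for $x\geq0$, (4) gives
$$\operatorname{tr}C_0\le5pB+\frac{\lambda B}{2(1-2p)}=c\,\frac{\lambda B}2,\qquad1\le c=1+O(p).$$
The matrix $C=C_0/c$ lies in $\mathcal C_{\lambda B/2}$ and satisfies $\psi(C)\succeq\psi(C_0)/c$. Thus $\Theta(g)\le(1+O(p))U_C(g)$. Parts (a) and (b) follow from (7) and (8). ∎

## Appendix C: Proof of the Linear Projection Bounds

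Let $C=WW^\top$, $\sigma=\|W^\top g\|>0$ and $w=W^\top g/\sigma$. Flat labels depend only on the components of the $v_b$ along $w$. So, in distribution,
$$z=W(Rw+\sqrt B\,\zeta),\qquad\zeta=\zeta_0-\langle w,\zeta_0\rangle w.\tag{9}$$
Here $R$ is a sum of $B$ independent copies of $|\mathcal N(0,1)|$, and $\zeta_0\sim\mathcal N(0,I_n)$ is independent of $R$. Note that $\langle g,z\rangle=\sigma R$.

**Lemma 4.** *Let $\|g\|=1$, $x=g^\top Cg>0$ and $q=\|Cg\|^2/x$. Then*
$$Q_B(W,g)\ge\sqrt{\frac{x}{(1+1/B)\,q+\pi\operatorname{tr}C/(2B)}}.$$

*Proof.* Put $\kappa=\pi/2$. Since $\|Ww\|^2=q$, (9) gives $\mathbb E[\|z\|^2\mid R]=R^2q+B(\operatorname{tr}C-q)$. Hölder's inequality gives
$$(\mathbb ER)^3\le\big(\mathbb E[R/\|z\|]\big)^2\,\mathbb E[R\|z\|^2].$$
The variable $\sqrt\kappa\,|\mathcal N(0,1)|$ has mean $1$, variance $\kappa-1$ and third central moment $2-\kappa$. Hence
$$\frac{x}{Q_B(W,g)^2}\le\frac{\mathbb E[R\|z\|^2]}{(\mathbb ER)^3}=q\Big(1+\frac{3(\kappa-1)}B+\frac{2-\kappa}{B^2}\Big)+\frac{\kappa(\operatorname{tr}C-q)}B .$$
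The total coefficient of $q$ is at most $1+(\kappa-1)/B\le1+1/B$. ∎

*Proof of Theorem 2.* Take $\|g\|=1$. If $x=0$, both sides vanish. Otherwise $U_C(g)^2=x(2-q)$. Lemma 4 with budget $rB$, followed by the AM–GM inequality, gives
$$\frac{U_C(g)^2}{Q_{rB}(C^{1/2},g)^2}\le\Big(1+\frac1B\Big)(2-q)\Big(q+\frac{\lambda\pi}{4r}\Big)\le\Big(1+\frac1B\Big)\Big(1+\frac{\lambda\pi}{8r}\Big)^2.\qquad∎$$

*Proof of Proposition 1.* Let $\Pi$ project onto the random subspace and put $M=\mathbb E\Pi\in\mathcal C_B$. As in (3), the expected cosine similarity is at most $\sqrt{g^\top Mg}$ for unit $g$. Apply Lemma 4 to $W=M^{1/2}$, using $q\le1$ and $\operatorname{tr}M\le B$. ∎

*Orthonormal sampling.* Fix $f$ and $\nu$. By (3), some realization of $\Pi$ satisfies $\mathbb E_\nu[\|\Pi g\|/\|g\|]\ge\mathbb E_\nu Q_B(f,g)$. Probe a uniformly random orthonormal basis of its range, which has dimension $d\le B$. With $u$ uniform on the unit sphere of $\mathbb R^d$, the expected cosine similarity is
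$$\sqrt d\;\mathbb E|u_1|\,\frac{\|\Pi g\|}{\|g\|}\ge\sqrt{\frac2\pi}\,\frac{\|\Pi g\|}{\|g\|}.$$
This proves the last claim of the remark after Theorem 4.

## Appendix D: Proof of the Exact Gain

The upper bounds in Theorem 3 follow from Theorems 1 and 2, with $\lambda=1$ and $\lambda=2/\pi$. We prove both lower bounds together. Fix $r$ and $\lambda\in\{1,2/\pi\}$, and set
$$\rho=1+\frac{\lambda\pi}{8r},\qquad a=2-\rho,\qquad b=\frac\pi{4r},\qquad\text{so that}\quad a+\lambda b=\rho .$$
The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability as $B\to\infty$.

**The prior.** Let $k=\lfloor B^{1/3}\rfloor$, $N=B^3$ and $\mathbb R^m=\mathbb R^k\oplus\mathbb R^N$. The gradient is $g=g_1+g_2$, with independent blocks
$$g_1\sim\mathcal N(0,aI_k/k),\qquad g_2=\sqrt{b/B}\;y .$$
The entries of $y$ are independent uniform signs if $\lambda=1$, and independent standard Gaussians if $\lambda=2/\pi$. In both cases $\mathbb E|y_i|=\sqrt\lambda$. In the second case the prior is Gaussian.

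For any projection with flat labels and at most $rB$ queries, put $T=\|g\|\cos\langle z,g\rangle\ge0$. The probes are independent of $g$, so
$$\mathbb ET^2\le\mathbb E\|\Pi g\|^2\le a+rb.\tag{10}$$
The variable $\sqrt{bN/B}/\|g\|$ tends to $1$ in probability and has second moment at most $N/(N-2)$. It therefore tends to $1$ in $L^2$. So, uniformly over projections,
$$\sqrt{bN/B}\;\mathbb E\cos\langle z,g\rangle=\mathbb ET+o(1).\tag{11}$$

**A nonlinear projection with $B$ queries.** With probability $q=B^{-1/3}$, output $\sqrt{a\pi/2}\,u/(qB)$, where $u$ is standard Gaussian in the first block. Otherwise output $\sqrt{\lambda b/B}$ times a uniformly chosen coordinate vector of the second block.

Given $g$, the first block $z_1$ of $z$ has mean $\sqrt a\,g_1/\|g_1\|$ and total variance $O(k/(qB))=o(1)$. Thus $\|z_1\|^2$ and $\langle g_1,z_1\rangle$ both tend to $a$ in probability.

The second block receives $(1-o_P(1))B$ probes. Their coordinates are distinct with probability at least $1-B^2/N$. By the law of large numbers, $\|z_2\|^2$ and $\langle g_2,z_2\rangle$ both tend to $\lambda b$. Hence $T\to\sqrt\rho$ in probability, and
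$$\liminf\mathbb ET\ge\sqrt\rho .\tag{12}$$

**Every linear projection with $rB$ queries.** Take any sequence of matrices $W$, and put $C=WW^\top$ and $\sigma=\|W^\top g\|$. We will show that
$$T^2\le1/\rho+o_P(1).\tag{13}$$
If $\sigma=0$, then $T=0$, so we work on the event $\sigma>0$. After a positive rescaling, (9) with budget $rB$ reads
$$z=Cg+\sigma\sqrt\Lambda\,W\zeta,\qquad\Lambda=\frac{rB}{R^2}=(1+o_P(1))\frac{2b}B,\qquad T=\frac{\sigma^2}{\|z\|}.$$

Let $E$ project onto the second block. Let $c_1\ge\dots\ge c_N$ be the eigenvalues of $ECE$ on that block, and let $F$ project onto its eigenvectors of index greater than $k$. Put
$$s=c_{k+1},\qquad t=\sum_{j>k}c_j,\qquad D=\frac bB(ks+t),\qquad h=(I-F)g .$$
Since $\mathbb E\|(E-F)g\|^2=bk/B\to0$, we have $\|h\|^2=a+o_P(1)$. If $s=0$, then $Fz=0$ and $T\le\|h\|$. This gives (13), because $a(2-a)\le1$. Assume now that $s>0$.

*(I) Noise.* Apply Lemma 2 to $Z=EW$ and $H=\operatorname{span}(Eh,ECg)$. The vector $W\zeta-W\zeta_0$ is a multiple of $Cg$, so
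$$\operatorname{dist}(z,\mathbb Rh)\ge\operatorname{dist}(Ez,H)\ge\sigma\sqrt\Lambda\,\|\hat Z\zeta_0\| .$$
Given $g$, the variable $\|\hat Z\zeta_0\|^2$ has mean $\|\hat Z\|_F^2\ge(k-2)s+t$ and variance at most $2s\|\hat Z\|_F^2$. By Chebyshev's inequality,
$$\operatorname{dist}(z,\mathbb Rh)^2\ge(2-o_P(1))\,\sigma^2D .\tag{14}$$

*(II) Signal in the weak coordinates.* Since $FC(E-F)=0$,
$$\langle Fg,z\rangle=g^\top FCFg+g_2^\top FCg_1+\sigma\sqrt\Lambda\,\langle W^\top Fg,\zeta\rangle .$$
The first term has mean $bt/B\le D$ and variance at most $2(b/B)^2st\le2D^2/k$.

Given $g_1$, the second term is centered. Because $\|FW\|^2=s$, its variance is at most $(b/B)s\|W^\top g_1\|^2\le D\|W^\top g_1\|^2/k$. Let $\varsigma^2=\mathbb E\|W^\top g_1\|^2$. If $\varsigma=0$, the term vanishes. Otherwise, Anderson's inequality given $g_2$ and Lemma 1 yield $\Pr(\sigma\le\varepsilon\varsigma)\le\sqrt e\,\varepsilon$. With Markov's inequality, this gives $\|W^\top g_1\|=O_P(\sigma)$. So the second term is $o_P(\sigma\sqrt D)$.

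Given $g$, the inner product in the third term is centered with variance at most $g^\top FCFg=O_P(D)$. Also $\Lambda=o_P(1)$. Altogether,
$$\langle Fg,z\rangle\le(1+o_P(1))D+o_P(\sigma\sqrt D).\tag{15}$$

*(III) Combining the estimates.* Let $\beta=\operatorname{dist}(z,\mathbb Rh)/\|z\|\in[0,1]$. By (14),
$$\frac{TD}{\|z\|}=\frac{\sigma^2D}{\|z\|^2}\le\frac{\beta^2}2+o_P(1).$$
In particular, $\sigma\sqrt D/\|z\|=O_P(1)$. Also $T=O_P(1)$ by (10). Using (15),
$$T^2=T\,\frac{\langle h,z\rangle+\langle Fg,z\rangle}{\|z\|}\le\sqrt a\,T\sqrt{1-\beta^2}+\frac{\beta^2}2+o_P(1)\le\frac{aT^2}2+\frac12+o_P(1).$$
Since $2-a=\rho$, this is (13).

By (10), $T$ is uniformly integrable. So $\limsup\mathbb ET\le1/\sqrt\rho$ for every sequence of linear projections. Together with (11) and (12), this gives $\liminf\mathrm{Opt}_B(\nu)/\mathrm{Lin}_{rB}(\nu)\ge\rho$. ∎

*Spherical latent vectors.* Pad $W$ with zero columns and let $n\to\infty$. The active coordinates of $\sqrt n\,v$ converge to a standard Gaussian vector, so the upper bounds persist.

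For the lower bounds, $n\le k$ forces $s=0$, which was handled above. If $n>k$, rotation invariance writes the signed latent sum as $Rw+R'\zeta/\|\zeta\|$, with $\zeta$ as in (9). Chebyshev's inequality gives, in probability,
$$R\sim rB\sqrt{2/(\pi n)},\qquad R'^2\sim rB,\qquad\|\zeta\|^2\sim n.$$
So $\Lambda=R'^2/(R\|\zeta\|)^2$ is again $(1+o_P(1))2b/B$. The proof used no other property of $\Lambda$.

## Appendix E: Proof of Optimality of the Band Projection

The hypothesis of Theorem 4 forces $B\to\infty$. Taking $\alpha_i=2/\pi$ for $i\le B$ shows that $\gamma_1=o(\Phi_*)$. Also $\Phi_*\le\operatorname{tr}\Gamma$.

**Upper bound.** We use the notation of Appendix B with $\lambda=2/\pi$. By (8), Cauchy–Schwarz and Lemma 1, every projection satisfies
$$\mathbb E_gQ_B(f,g)\le(1+24p)\,\frac{\sqrt{\operatorname{tr}(\Gamma\bar G)}+p\sqrt{\operatorname{tr}(\Gamma M)}}{\sqrt{\operatorname{tr}\Gamma-2\gamma_1}} .\tag{16}$$
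For any $A'\succeq0$, apply Jensen's inequality to each diagonal entry of $A'(I+A')^{-1}$ in the eigenbasis of $\Gamma$. This gives
$$\operatorname{tr}\big(\Gamma A'(I+A')^{-1}\big)\le\Phi(\operatorname{tr}A').$$
Rescaling the $\alpha_i$ shows that $\Phi(ct)\le c\,\Phi(t)$ for $c\ge1$.

Since $M\preceq2M(I+M)^{-1}$, we get $\operatorname{tr}(\Gamma M)\le2\Phi(B)\le\pi\Phi_*$. Next take $A'=P/\sqrt p+\lambda A$. By (4),
$$G\preceq(1+\sqrt p)A'(I+A')^{-1},\qquad\operatorname{tr}A'\le(1+O(\sqrt p))\,2B/\pi .$$
So $\operatorname{tr}(\Gamma\bar G)\le(1+o(1))\Phi_*$. Substituting into (16) proves the upper bound.

**Lower bound.** We use the notation of Section 3. Put
$$\mu_j=\frac{a_j\sqrt{t_j}}{1+a_j},\qquad\Psi=\sum_j\frac{a_jt_j}{1+a_j}=\sum_j\mu_j^2\Big(1+\frac1{a_j}\Big).$$
The eigenvalues within a band differ by a factor of at most $1+\epsilon$. Jensen's inequality in each band therefore gives $\Psi\ge\Phi_*/(1+\epsilon)$.

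By (2), $Bq_jw_j\sqrt{2/\pi}=\mu_j$ and $Bq_jw_j^2d_j=\mu_j^2/a_j$. Hence
$$\mathbb E[z\mid g]=\sum_j\mu_j\frac{P_jg}{\|P_jg\|},\qquad\mathbb E\|z\|^2\le\sum_j\mu_j^2+\sum_j\frac{\mu_j^2}{a_j}=\Psi .$$

Let $X=\langle g,z\rangle\ge0$, so that $\mathbb E[X\mid g]=\sum_j\mu_j\|P_jg\|$. Jensen's inequality and the Gaussian Poincaré inequality give
$$t_j\ge\sqrt{t_j}\,\mathbb E\|P_jg\|\ge(\mathbb E\|P_jg\|)^2\ge t_j-\gamma_1(1+\epsilon)^{-j}.$$
Summing with weights $a_j/(1+a_j)$ yields $\Psi\ge\mathbb EX\ge\Psi-\gamma_1(1+\epsilon)/\epsilon$. The law of total variance gives
$$\operatorname{Var}X\le\gamma_1\sum_j\mu_j^2+\sum_jBq_jw_j^2t_j\le\gamma_1\Psi .$$
Since $\epsilon=\sqrt{\gamma_1/\Phi_*}\to0$, we conclude that $X/\Psi\to1$ in probability. Thus $\mathbb E\sqrt X\ge(1-o(1))\sqrt\Psi$. Two applications of Cauchy–Schwarz finish the proof:
$$\mathbb E\frac X{\|g\|\|z\|}\ge\frac{(\mathbb E\sqrt X)^2}{\mathbb E[\|g\|\|z\|]}\ge\frac{(1-o(1))\Psi}{\sqrt{\Psi\operatorname{tr}\Gamma}}\ge(1-o(1))\sqrt{\frac{\Phi_*}{\operatorname{tr}\Gamma}} .\qquad∎$$
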